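# Lower Bounds for Contractible Approximations of a Soft Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** While variables can still be added to a soft constraint, it can be filtered through a contractible approximation of its violation measure. Maher proposed obtaining such approximations by weakening a decomposition, and conjectured that, for the interval decomposition of GCC, deleting the lower bounds gives the tightest one. We refute the conjecture, both when violations are counted and when their amounts are summed. With $d$ values, the proposed approximation is too small by a factor of exactly $d$ in the worst case. No other weakening does much better: for odd $d\ge3$ and suitable $O(d)$-bit cardinality bounds, every contractible weakening loses a factor of at least $d/2$. We say more when violations are counted and the lower and upper bounds coincide. Sums of non-negative terms of bounded arity then lose $\Theta(\log d)$ in the worst case. The tightest approximation is NP-hard to evaluate on a given word, even if all bounds are 1, but it has a polynomial-time approximation scheme made of contractible functions.

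## 1 Introduction

An open global constraint is posted before all its variables are known, so that it can prune the search while the problem is still being built (Barták 2003). Its propagator must not remove a value that later variables could make acceptable. Maher (2009; 2017) showed that closed propagators are safe in this sense exactly for the *contractible* constraints. Other constraints can be replaced by a contractible approximation until they are closed. The tighter the approximation, the less pruning is postponed.

For the hard global cardinality constraint GCC, the tightest approximation just forgets the lower bounds. For soft constraints whose violation measure comes from a decomposition, Maher (2017, Section 8.1) proposed an analogous method, called *weakening*: discard elementary constraints, or reduce their weights, until the measure is contractible. His example is the decomposition of GCC due to Bessiere et al. (2009a). He conjectured that discarding its lower bounds again gives the tightest approximation. He also remarked that tightest approximations of soft constraints seem hard to implement. We know of no later progress on the conjecture.

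In this paper we show that the conjecture is false, and that the fault lies with the method of weakening. We use two standard measures on the decomposition, one counting violations and one summing their amounts. Under both, discarding the lower bounds loses a factor of exactly $d$ in the worst case, where $d$ is the number of values. For every odd $d\ge3$ we then construct cardinality bounds, of $O(d)$ bits each, for which *every* contractible weakening loses at least $d/2$. Thus Maher's choice is within a factor of two of the best worst-case guarantee that his method can give.

We next ask what other methods can achieve. For the counting measure with equal lower and upper bounds, new weights reduce the loss to $O(\log d)$, and no sum of non-negative terms of bounded arity has a better worst-case order. The loss cannot be removed by any polynomial-time method unless P = NP, although it can be reduced to $1+\varepsilon$ for each fixed $\varepsilon>0$. When amounts are summed, the tightest approximation is computable in polynomial time for all bounds.

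Section 2 gives the definitions, and Section 3 settles the conjecture. Section 4 treats arbitrary weakenings, Section 5 sums of terms of bounded arity, and Section 6 computational complexity. Related work is discussed in Section 7.

## 2 Background

We follow the terminology of Maher (2017). A soft constraint has the form $m(\vec X)\le Z$, where the *violation measure* $m$ maps words to non-negative numbers. A function $g$ on words is *contractible* if appending a letter never decreases it. It is an *approximation* of $m$ if $0\le g\le m$. Maher (2017, Section 8) shows that
$$m^*(w)=\inf_{v} m(wv),$$
where $v$ ranges over all finite words, is a contractible approximation of $m$, and that every contractible approximation $g$ satisfies $g\le m^*$.

**Definition 1.** The *loss* of a function $g$ with $0\le g\le m^*$ is the least $\rho\ge1$ such that $m^*(w)\le\rho\,g(w)$ for all words $w$. It is infinite if there is no such $\rho$.

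The letters, or *values*, are $1,\dots,d$. We call $0,\dots,d$ *points*. Two points $i<j$ determine the *interval* $(i,j]=\{i+1,\dots,j\}$. For a vector $c$ indexed by values, we write $c(I)=\sum_{j\in I}c_j$. Throughout, the word $w$ has length $n$ and contains $a_j$ occurrences of $j$.

GCC requires $l_j\le a_j\le u_j$ for each $j$. Here $l_j\le u_j$ are non-negative integers, except that $u_j$ may be infinite. We call the bounds *exact* if $l=u$.

The decomposition of Bessiere et al. (2009a), as used by Maher, has variables $A_{tI}\in\{0,1\}$ and non-negative integer variables $N_I$, for each position $t$ and interval $I$. Its elementary constraints are

$$A_{tI}=1\leftrightarrow X_t\in I \tag{1}$$
$$N_I=\sum_{t=1}^n A_{tI}\tag{2}$$
$$N_{(0,j]}=N_{(0,i]}+N_{(i,j]}\qquad(0<i<j)\tag{3}$$
$$N_I\le u(I)\tag{4}$$
$$N_I\ge l(I).\tag{5}$$

Given $\vec X=w$, the *intended values* of the auxiliary variables are those determined by (1) and (2).

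A violated instance of (1) has *amount* 1. For a violated instance of (2)–(5), the amount is the distance between its two sides. A constraint violated by amount $x$ has error $\varphi(x)$, where $\varphi(x)=\min(x,1)$ for the *counting measure* and $\varphi(x)=x$ for the *amount measure*. In either case, $m(w)$ is the least total error over all values of the auxiliary variables. Statements that do not name a measure apply to both.

A *weakening* gives each elementary constraint a weight in $[0,1]$, and may do so differently for each $n$. Its measure is the least weighted total error. Constraints of positive weight are *kept*. We write $m'$ for the measure of the weakening that gives weight 0 to (5) and weight 1 to all other constraints.

Maher's conjecture is that $m'=m^*$. It is made for proper measures whose combining function is monotonic and has unit 0. Both of our measures meet these conditions, since they combine errors by summation.

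We use Hall's theorem, the total unimodularity of interval matrices, and the following fact (see Schrijver 1986). A system of inequalities $P_z-P_y\le\lambda$, with integer right-hand sides, has an integer solution iff the graph with an arc $y\to z$ of length $\lambda$ for each inequality has no negative simple cycle.

## 3 Discarding the Lower Bounds

We first eliminate the auxiliary variables. Write $x^+=\max(x,0)$ and
$$\operatorname{cost}(c)=\sum_I\varphi\big((c(I)-u(I))^++(l(I)-c(I))^+\big).$$

**Lemma 1.** *For every word $w$,*
$$m(w)=\operatorname{cost}(a),\qquad m'(w)=\sum_I\varphi\big((a(I)-u(I))^+\big),\qquad m^*(w)=\min_{c\ge a}\operatorname{cost}(c),$$
*where $c$ ranges over integer vectors.*

*Proof.* The intended values satisfy (1)–(3) and have total error $\operatorname{cost}(a)$.

Now take any values of the auxiliary variables and fix $I$. By the triangle inequality, the amounts of the constraints (1), (2), (4) and (5) for $I$ add up to at least the distance from $a(I)$ to $[l(I),u(I)]$. Since $\varphi$ is non-decreasing and subadditive, their errors add up to at least the term for $I$ in $\operatorname{cost}(a)$. Different intervals involve different constraints, so $m(w)=\operatorname{cost}(a)$.

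The same argument without (5) gives $m'$. The formula for $m^*$ holds because the vectors $c\ge a$ are exactly the count vectors of the extensions of $w$. ∎

In particular, $m'$ is a contractible approximation of $m$. Two values suffice to show that it is not the tightest.

**Example 1.** Let $l=u=(1,1)$ and $w=11$. Only the interval $\{1\}$ exceeds its upper bound, so $m'(w)=1$. In every extension of $w$ that interval is still violated. If the extension has no 2 then $\{2\}$ is also violated, and otherwise $\{1,2\}$ is. Hence $m^*(w)\ge2$.

For exact bounds, this conflict has a convenient description. The *profile* of $w$ is the sequence $s_0,\dots,s_d$ with $s_0=0$ and $s_j-s_{j-1}=a_j-u_j$. Every integer sequence with $s_0=0$ and $s_j-s_{j-1}\ge-u_j$ is the profile of some word.

A *lifting* of $s$ is an integer sequence $p$ whose *offsets* $p_j-s_j$ are non-decreasing. We call $p_j$ the *level* of the point $j$. A *rise* is a pair of points $i<j$ with $s_i<s_j$. Let $\tau(w)$ be the least size of a set of points that meets every rise.

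**Lemma 2.** *Suppose the bounds are exact. Then*
$$m^*(w)=\min_p\sum_{i<j}\varphi(|p_j-p_i|),$$
*where $p$ ranges over the liftings of the profile of $w$. Furthermore:*

1. *$m^*(w)\ge(d+1)\tau(w)/2$;*
2. *$m^*(w)\ge d$ if there is a rise;*
3. *for the counting measure, $m^*(w)\le d\,\tau(w)$.*

*Proof.* The equations $c_j=u_j+p_j-p_{j-1}$ match the vectors $c\ge a$ with the liftings, up to adding a constant to $p$. For $I=(i,j]$ they give $c(I)-u(I)=p_j-p_i$. The formula now follows from Lemma 1.

The two points of a rise have different levels in every lifting. So the points outside any one level meet every rise, and each point differs in level from at least $\tau(w)$ others. This proves part 1. If there is a rise then $p$ is not constant, so at least $d$ pairs have different levels. This proves part 2.

For part 3, remove $\tau(w)$ points that meet every rise. On the remaining points $-s$ is non-decreasing, so it extends to a non-decreasing sequence of integer offsets. The resulting lifting puts all the remaining points on level 0. ∎

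**Theorem 3.** *For all bounds, $m'$ has loss at most $d$. If the bounds are exact and positive, its loss is exactly $d$.*

*Proof.* Fix $w$. Replace each infinite $u_j$ by $\max(l_j,n)$, and then raise $l$ to $u$. This leaves $m'(w)$ unchanged and does not decrease $m^*(w)$. So we may assume that the bounds are exact.

The sequence $p_j=s_j-\min_{i\le j}s_i$ is a non-negative lifting. Each positive $p_j$ equals $a(I)-u(I)$ for some interval $I$ ending at $j$, and so $\sum_j\varphi(p_j)\le m'(w)$. Hence
$$m^*(w)\le\sum_{i<j}\big(\varphi(p_i)+\varphi(p_j)\big)=d\sum_j\varphi(p_j)\le d\,m'(w).$$

For the second claim, let $w$ consist of $u_1+1$ copies of 1. Only $\{1\}$ exceeds its upper bound, so $m'(w)=1$. The points $0,1$ form a rise, so $m^*(w)\ge d$. ∎

The difference is visible in filtering. If all bounds are 1 and $1\le Z<d$, then $m^*(\vec X)\le Z$ is exactly AllDifferent, whereas $m'(\vec X)\le Z$ accepts the word $11$.

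## 4 Arbitrary Weakenings

One might hope to repair the conjecture by choosing another weakening. There is much room to do so. A weakening can keep the lower bound of an interval if it discards (2) for that interval, and the retained bound then influences other intervals through (3). The next theorem shows that, in the worst case, such choices gain at most a factor of two.

**Theorem 4.** *Let $d\ge3$ be odd. There are exact bounds, each of $O(d)$ bits, such that every weakening whose measure $g$ is contractible has loss at least $d/2$. More precisely, some one-letter word $x$ has $g(x)\le2$ and $m^*(x)\ge d$.*

Let $K=(d+1)^3$. The bounds are
$$l_j=u_j=0\quad\text{for odd } j,\qquad l_{2q}=u_{2q}=2K\cdot3^{q-1}.$$
Write $U_y=u_1+\dots+u_y$. Then $U_{2q}=U_{2q+1}=K(3^q-1)$, and we call the points $2q$ and $2q+1$ *twins*. Thus each odd value $x$ lies between the twins $x-1$ and $x$. The bounds are chosen for the following property.

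**Lemma 5.** *Let $\epsilon_0,\dots,\epsilon_d\in\{-1,0,1\}$ satisfy $\sum_y\epsilon_y=0$ and $|\sum_y\epsilon_yU_y|<K$. Then $\epsilon_{2q}+\epsilon_{2q+1}=0$ for every $q$.*

*Proof.* Put $e_q=\epsilon_{2q}+\epsilon_{2q+1}$. Then $\sum_y\epsilon_yU_y=K\sum_qe_q3^q$, so $\sum_qe_q3^q=0$. The first non-zero $e_q$, if there were one, would be divisible by 3. But $|e_q|\le2$. ∎

*Proof of Theorem 4.* For every odd value $x$, Lemma 2 gives $m^*(x)\ge d$. The word $2$ extends to a solution of GCC, so $g(2)\le m^*(2)=0$. Suppose, for a contradiction, that $g(x)>2$ for every odd $x$. From now on we consider the weakening for $n=1$.

*Detached intervals.* Call $(i,j]$ *attached* if $i=0$ or its instance of (3) is kept, and *detached* otherwise. The auxiliary variables of a detached interval $I$ occur in no kept constraints other than (1), (2), (4) and (5) for $I$.

Let $X_1=x$ be odd and let $I$ be detached. If $I$ is a single odd value, the intended values have error at most 1, and have error 0 unless $I=\{x\}$. Otherwise $l(I)\ge2$. In that case, if (2) is kept then (5) is not, because $g(2)=0$, and the intended values have error 0. If (2) is not kept, we obtain error 0 by giving $A_{1I}$ its intended value and setting $N_I=u(I)$. So the detached intervals together contribute at most 1 to $g(x)$.

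*Attached intervals.* Put $P_0=0$ and $P_j=N_{(0,j]}$. The kept instances of (3) say that $N_I=P_j-P_i$ for each attached $I=(i,j]$. For each value $x$ we express the other constraints on attached intervals by a graph $G_x$ on the points. An attached interval $I=(i,j]$ contributes the following arcs.

- There is a *red* arc $j\to i$ and, if (2) is kept, a red arc $i\to j$. If both (1) and (2) are kept, their lengths are $-1$ and $1$ when $x\in I$, and both are 0 when $x\notin I$. Otherwise $j\to i$ has length 0, and $i\to j$, if present, has length 1.
- There is a *blue* arc $i\to j$ if (4) is kept, and a blue arc $j\to i$ if (5) is kept. A blue arc $y\to z$ has length $U_z-U_y$.

The red arcs include the restrictions $N_I\ge0$ and $A_{1I}\in\{0,1\}$. Hence the kept constraints on attached intervals are satisfiable with $X_1=x$ iff $G_x$ has no negative cycle. The set of arcs does not depend on $x$, and the length of an arc varies with $x$ by at most 1. Since $g(2)=0$, we can fix a solution $P$ of the inequalities of $G_2$.

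*The negative cycles.* For odd $x$, call a simple cycle *critical for $x$* if it is negative in $G_x$. Such a cycle has at most $d+1$ arcs, so its length in $G_2$ lies between 0 and $d$.

Take a cycle critical for $x$. Let $\epsilon_y$ be the number of its blue arcs entering $y$ minus the number leaving $y$. Its blue arcs have total length $\sum_y\epsilon_yU_y$. Red arcs have length between $-1$ and $1$, so this total has absolute value at most $2d+1<K$. By Lemma 5, $\epsilon$ cancels on each pair of twins, and the blue arcs have total length 0.

Let $\theta_y$ be 1 for $y\ge x$ and 0 for $y<x$. In $G_x$, every red arc $y\to z$ has length at least $\theta_z-\theta_y$. The differences $\theta_z-\theta_y$ sum to zero around the cycle, and over its blue arcs they sum to $\sum_{y\ge x}\epsilon_y=\epsilon_x$. So the cycle has length at least $-\epsilon_x\ge-1$ in $G_x$.

The cycle is negative, so equality holds throughout. Its length is $-1$, we have $\epsilon_x=1$ and $\epsilon_{x-1}=-1$, and each of its red arcs $y\to z$ has length exactly $\theta_z-\theta_y$. Therefore:

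> (∗) Every cycle critical for $x$ enters $x$ by a blue arc and leaves it by a red arc. It enters $x-1$ by a red arc and leaves it by a blue arc.

A red arc named in (∗) has length 0 if it leads to a larger point, and $-1$ if it leads to a smaller one. So (1) and (2) are both kept for its interval, and discarding that instance of (1) would lengthen the arc by 1.

*Each point has several neighbours.* Every odd $x$ has a critical cycle, since otherwise $g(x)\le1$.

Suppose that some arc incident with $x-1$ or $x$ lies on all cycles critical for $x$. If it is red, discard its instance of (1). If it is blue, relax its bound by 1. In either case that arc becomes longer by 1 and no arc becomes shorter, so no negative simple cycle remains. A solution of the modified system violates at most one kept constraint on attached intervals, and by amount at most 1. Hence $g(x)\le2$, contrary to assumption.

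Call an arc *critical* if it lies on a cycle critical for some odd value. There is at most one arc of each colour from one given point to another. So (∗) and the last paragraph show that every point is joined to at least two other points by critical red arcs, and to at least two by critical blue arcs.

Define the *red classes* to be the connected components of the critical red arcs, ignoring direction, and define the *blue classes* likewise. Every class has at least three points.

*The contradiction.* For an arc $y\to z$ of length $\lambda$ in $G_2$, the slack $\lambda-(P_z-P_y)$ is non-negative. The slacks on a critical cycle sum to its length in $G_2$, so each is at most $d$. Thus $P$ changes by at most $d+1$ along a critical red arc, and $P-U$ changes by at most $d$ along a critical blue arc. It follows that $P$ varies by at most $d(d+1)$ on a red class, and so does $P-U$ on a blue class.

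Form a bipartite multigraph $\Gamma$ whose nodes are the classes. Each point is an edge of $\Gamma$, joining its red class to its blue class. A cycle of $\Gamma$, possibly of length two, is a cyclic list of distinct points $y_1,\dots,y_{2k}$ in which neighbours alternately share a red class and a blue class. The alternating sums of $P$ and of $P-U$ along it each have absolute value at most $kd(d+1)$. Hence
$$\Big|\sum_{t=1}^{2k}(-1)^tU_{y_t}\Big|\le2k\,d(d+1)\le d(d+1)^2<K.$$
By Lemma 5, a cycle of $\Gamma$ that contains a point also contains its twin.

On the other hand, every node of $\Gamma$ has degree at least three. Take a longest path $v_0v_1\cdots$. Besides the first edge of the path, $v_0$ has two edges $e$ and $e'$. These must lead to nodes $v_\alpha$ and $v_\beta$ of the path, say with $1\le\alpha\le\beta$. The edge $e$ and the path from $v_0$ to $v_\alpha$ form a cycle. The edges $e,e'$ and the path from $v_\alpha$ to $v_\beta$ form another. The only edge common to these cycles is $e$, so they cannot both contain its twin. ∎

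## 5 Local Approximations

A weakening can neither increase a weight nor introduce a new elementary constraint. We now allow both, while holding the auxiliary variables at their intended values. This section concerns the counting measure.

**Definition 2.** A function $g$ is *$k$-local* if, for each $n$, its restriction to words of length $n$ is a finite sum of non-negative terms. Each term is an arbitrary function of at most $k$ of the variables $X_t$, $A_{tI}$ and $N_I$, evaluated at their intended values.

By Lemma 1, $m$ and $m'$ are 1-local. We can do much better than $m'$ by giving short intervals more weight. The proof uses an observation from monotonicity testing (Ergün et al. 2000): a point that lies between the points of a rise forms a rise with one of them. Let $H_d=1+\frac12+\dots+\frac1d$.

**Proposition 6.** *For the counting measure and exact bounds, the 1-local function*
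$$g(w)=\frac{d+1}{4H_d}\sum_{I:\ a(I)>u(I)}\frac1{|I|}$$
*is a contractible approximation with loss at most $16H_d$.*

*Proof.* The function is non-decreasing in $a$, so it is contractible. Give each rise $i<j$ the weight $1/(j-i)$. The total weight $\sigma$ of the rises is the sum in the statement. Let the *degree* of a point be the total weight of the rises that contain it.

Every degree is at most $2H_d$, so $\sigma\le2H_d\,\tau(w)$. By Lemma 2, $g(w)\le m^*(w)$.

If $i<j$ is a rise, each point between $i$ and $j$ forms a rise with one of them, of weight at least $1/(j-i)$. So the degrees of $i$ and $j$ sum to more than 1. Hence the points of degree greater than $1/2$ meet every rise. All degrees sum to $2\sigma$, so $\tau(w)\le4\sigma$. By Lemma 2, $m^*(w)\le4d\sigma\le16H_d\,g(w)$. ∎

The logarithm cannot be removed, however many terms are used. The construction below is a variant of the random digit trees of Belovs (2018).

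**Theorem 7.** *Let $h,k\ge1$ and $d=2^h+1$, and let all bounds equal $R=4^h$. For the counting measure, every $k$-local function $g\le m^*$ has loss at least $h/(33k)$.*

*Proof.* Regard the points $1,\dots,d-1$, in order, as the leaves of a complete binary tree. Its internal nodes have heights $1,\dots,h$. For each set $T$ of heights we define a distribution $\mu_T$ on words.

Each internal node draws an independent uniform bit $b$. The edge to its left child receives the digit $2b$. The edge to its right child receives $3-2b$ if the height of the node is in $T$, and $2b+1$ otherwise. For a leaf $y$, let $-s_y$ be the number whose base 4 digits are read on the path from the root to $y$, most significant first. Put $s_0=0$ and $s_d=-R$.

All entries of $s$ lie in $[-R,0]$, so $s$ is a profile. We take the sorted word with this profile. Its length is always $(d-1)R$.

This word has $jR+s_j$ letters that are at most $j$. So if $(j-1)R<t\le jR$, then $X_t=j$ when $t\le jR+s_j$, and $X_t=j+1$ otherwise. Thus each $X_t$ and each $A_{tI}$ depends on one entry of $s$, and each $N_I$ depends on two.

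Under $\mu_\emptyset$ the profile is non-increasing, so $m^*=0$. Under $\mu_{\{t\}}$, a node of height $t$ with $b=1$ has left digit 2 and right digit 1, and so yields $2^{t-1}$ disjoint rises. There are $2^{h-t}$ nodes of height $t$, so the expectation of $\tau$ is at least $2^{h-2}$. If $g$ has finite loss $\rho$, Lemma 2 gives
$$\mathbb E_{\mu_{\{t\}}}\,g\ \ge\ (d+1)2^{h-3}/\rho.\tag{6}$$

Let $f$ be a term of $g$, and let $F(T)$ be its expectation under $\mu_T$. Since $0\le f\le m^*$, we have $F(\emptyset)=0$. The term depends on a set $Q$ of at most $2k$ leaves. At most $2k-1$ nodes have a leaf of $Q$ under each child. Let $B$ be the set of their heights.

At any other node, at most one of the two digits affects $f$. Whatever $T$ is, a left digit is uniform on $\{0,2\}$ and a right digit is uniform on $\{1,3\}$. Different nodes are independent, so $F(T)=F(T\cap B)$. In particular, $F(\{t\})=0$ for $t\notin B$.

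Now choose $T$ at random, including each height independently with probability $q=1/(2k)$. For $t\in B$, the event $T\cap B=\{t\}$ has probability at least $q(1-q)^{2k-1}\ge q/e$. Since $F$ is non-negative,
$$\mathbb E_T\,F(T)\ \ge\ \frac1{2ek}\sum_{t=1}^hF(\{t\}).$$
We sum over the terms, and use (6) and the bound $g\le m^*\le d(d+1)/2$. This gives
$$\frac{d(d+1)}2\ \ge\ \frac{h(d+1)2^{h-3}}{2ek\rho}.$$
As $2^h/d\ge2/3$, we obtain $\rho\ge h/(12ek)>h/(33k)$. ∎

So, for each fixed $k$, the best loss that $k$-local contractible approximations can guarantee for exact bounds has order $\log d$. A constant loss requires terms of arity $\Omega(\log d)$.

## 6 Complexity of the Tightest Approximation

We now place no restriction on the form of an approximation. Here the two measures behave differently.

### 6.1 The Counting Measure

For a lifting $p$, let $\Phi(p)$ be the sum, over all levels, of the square of the number of points on that level. By Lemma 2, for exact bounds,
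$$m^*(w)=\tfrac12\big((d+1)^2-\max_p\Phi(p)\big).\tag{7}$$
Only small levels are needed.

**Lemma 8.** *For exact bounds, every lifting can be replaced by one with levels in $0,\dots,d(n+1)$ in which the same pairs of points share a level.*

*Proof.* A sequence $p$ is a lifting iff $p_j-p_{j-1}\ge a_j-u_j$ for all $j$. The right-hand sides are at most $n$. If two consecutive occupied levels differ by more than $n+1$, lower all points above the gap until they differ by $n+1$. An upward step across the gap is still at least $n+1$, and a downward step becomes less negative. So we still have a lifting. Do this for every gap, and then subtract the lowest level. ∎

**Theorem 9.** *For the counting measure, deciding whether $m^*(w)\le Z$, given exact bounds, a word $w$ and an integer $Z$, is NP-complete. This holds even when all bounds are 1.*

*Proof.* Membership in NP follows from Lemma 8. For hardness we reduce from Vertex Cover (Karp 1972), in three steps. Let the graph have vertices $1,\dots,r$, and let $k\le r$ be the permitted size of the cover.

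*Serving pairs.* Say that a set $Y$ of integers *serves* a pair $(t,t')$ if there are $\eta\le\eta'$ in $\{0,1\}$ with $t+\eta\in Y$ and $t'+\eta'\in Y$. List the following pairs:

- $(3v-2,3v-2)$ and $(3v-1,3v-1)$, for each vertex $v$;
- $(3v-2,3v'-1)$, for each edge $\{v,v'\}$ with $v<v'$.

Put $\kappa=r+k$. We claim that there is a cover of size at most $k$ iff some set of at most $\kappa$ integers serves every listed pair.

Given a cover, put $3v-2$ and $3v$ in $Y$ for each $v$ in the cover, and $3v-1$ for each other $v$. This serves the vertex pairs. An edge pair is served with $\eta=0$ if $v$ is in the cover, and with $\eta'=1$ if $v'$ is.

Conversely, suppose $Y$ serves every pair and $|Y|\le\kappa$. Then $Y$ meets each triple $\{3v-2,3v-1,3v\}$, and it meets the triple at least twice if it contains $3v-2$ or $3v$. At most $k$ triples are met more than once. Their vertices form a cover, because each edge pair is served with $\eta=0$ or with $\eta'=1$.

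*A weighted sequence.* For the moment, let the entries of a sequence have weights, and let $\Phi$ be the sum of the squares of the total weights of the levels. Let the listed pairs be $(t_e,t'_e)$, for $0\le e<E$. The sequence consists of:

- for $e=0,\dots,E-1$ in turn, an *anchor* with value $-e$, followed by two *probes* with values $t_e-e$ and $t'_e-e$;
- then a last anchor, with value $-E$;
- then $\kappa+1$ *rungs*, with values $-E,-E+1,\dots,-E+\kappa$.

Probes have weight 1. Anchors and rungs have weight $M=4E(E+2)$. Put
$$\Theta=M^2\big((E+2)^2+\kappa\big)+4EM.$$
We claim that some lifting has $\Phi\ge\Theta$ iff some set of at most $\kappa$ integers serves every pair.

Given such a set $Y$, we may assume that it consists of exactly $\kappa$ positive integers. Put the anchors and the first rung on level 0. Put the other rungs, in order, on the levels in $Y$. Put the probes of pair $e$ on the levels $t_e+\eta$ and $t'_e+\eta'$ that serve it. The offsets are non-decreasing, and $\Phi\ge\Theta$.

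Conversely, take a lifting with $\Phi\ge\Theta$. Suppose level $y$ has $\alpha_y$ entries of weight $M$ and $\beta_y$ probes. Then
$$\Phi=M^2\sum_y\alpha_y^2+2M\sum_y\alpha_y\beta_y+\sum_y\beta_y^2.$$
The rungs lie on distinct levels. Hence $\sum_y\alpha_y^2\le(E+2)^2+\kappa$, with equality only if all $E+1$ anchors share one level with a rung. The second term is at most $2M\cdot2E(E+2)=M^2$, and the third is at most $4E^2<2M$. So $\Phi\ge\Theta$ forces equality.

Translate the lifting so that the anchors are on level 0. The anchors on either side of pair $e$ then have offsets $e$ and $e+1$. So its probes lie on levels $t_e+\eta$ and $t'_e+\eta'$, with $0\le\eta\le\eta'\le1$. These levels are positive, so each probe contributes at most $2M$ to the second term. If some probe shared its level with no rung, we would have $\Phi\le\Theta-2M+4E^2<\Theta$. Hence the $\kappa$ non-zero levels of the rungs serve every pair.

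*Removing the weights.* Wherever the sequence falls by more than 1, insert the intermediate integers in decreasing order as *fillers*. Let $F$ be the number of fillers, let $W$ be the total weight of the original entries, and put $L=2WF+F+1$. Replace each original entry of weight $\omega$ by a *run* of $L\omega$ copies.

The resulting unweighted sequence $s_0,\dots,s_d$ starts at 0 and never falls by more than 1. So it is the profile of a word $w$ for the bounds $l=u=(1,\dots,1)$. Both $d$ and $|w|=d+s_d$ are polynomial in $r$.

A weighted lifting with $\Phi\ge\Theta$ gives a lifting of $s$ with $\Phi\ge L^2\Theta$, if each filler takes the offset of the preceding entry.

Conversely, take a lifting of $s$ with $\Phi\ge L^2\Theta$. Deleting the fillers reduces $\Phi$ by at most $2LWF+F^2<L^2$. Now consider one run. Moving all its points to any one of the levels it occupies keeps the offsets non-decreasing. The current vector of level sizes is a convex combination of the vectors that these moves produce. Since $\Phi$ is convex in that vector, one of the moves does not decrease it.

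After treating every run in this way, we have a weighted lifting with $L^2\Phi>L^2(\Theta-1)$, that is, with $\Phi\ge\Theta$. By (7), the graph therefore has a cover of size at most $k$ iff $m^*(w)\le\lfloor((d+1)^2-L^2\Theta)/2\rfloor$. ∎

Open D-consistency (Maher 2017) requires every value in a domain to have a support that may use additional variables. Open B-consistency is the corresponding condition on the ends of interval domains. If $\vec X$ is fixed to $w$ and $Z$ is fixed, both conditions say that $m^*(w)\le Z$. Lemma 1 and Theorem 9 therefore give the following.

**Corollary 10.** *For the counting measure, testing open D-consistency or open B-consistency is NP-hard, even when all bounds are 1 and all present variables, including $Z$, are fixed. On the same inputs, the closed constraint can be tested in polynomial time.*

For exact bounds, Theorem 9 cannot be strengthened to exclude any constant loss greater than 1.

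**Theorem 11.** *For the counting measure, exact bounds and each integer $k\ge1$, there is a contractible approximation with loss at most $1+\frac1{2k}$ that can be evaluated with $(n+d+1)^{O(k)}$ arithmetic operations.*

*Proof.* For a lifting $p$, let $n_1\ge n_2\ge\cdots$ be the sizes of its levels, padded with zeros. Let $C(p)$ be the number of pairs of points on different levels, and put
$$C_k(p)=\binom{d+1}2-\sum_{i\le k}\binom{n_i}2=C(p)+\sum_{i>k}\binom{n_i}2.$$
We have $C(p)\ge\sum_{i>k}n_i(n_1+\dots+n_k)\ge k\sum_{i>k}n_i^2$. Hence $C(p)\le C_k(p)\le(1+\frac1{2k})C(p)$.

Define $g(w)=\min_pC_k(p)/(1+\frac1{2k})$. By Lemma 2, $g\le m^*$ and $g$ has the stated loss. Appending a letter adds a non-decreasing sequence to the profile, so it can only shrink the set of liftings. Thus $g$ is contractible.

To evaluate $g$, restrict the levels as in Lemma 8 and try every set of at most $k$ levels. For each set, scan the points from left to right and compute the reachable states. A state at point $j$ records $p_j$ and the number of points so far on each chosen level. A step is allowed iff $p_j-p_{j-1}\ge a_j-u_j$. Maximizing the number of pairs that share a chosen level, over all sets and final states, gives $\min_pC_k(p)$. The numbers of sets and of states are $(n+d+1)^{O(k)}$. ∎

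### 6.2 The Amount Measure

For the amount measure, the obstacle in Theorem 4 is not computational.

**Proposition 12.** *For the amount measure and arbitrary bounds, $m^*$ can be evaluated, and open B-consistency can be enforced, in polynomial time.*

*Proof.* Let each $X_t$ have an interval domain, and let $\nu_I$ be the number of these domains that are contained in $I$. Any union of domains splits into maximal intervals. So, by Hall's theorem, some assignment has count vector at most $c$ iff $c(I)\ge\nu_I$ for all $I$.

By Lemma 1, the least value of $m^*$ over the domains is therefore the integer minimum of $\sum_I(e_I+f_I)$ subject to
$$c(I)\ge\nu_I,\qquad c(I)+e_I\ge l(I),\qquad c(I)-f_I\le u(I),\qquad e_I,f_I\ge0,$$
where inequalities with infinite $u(I)$ are omitted. In each row, the coefficients of $c$ form an interval of ones. Each $e_I$ and $f_I$ occurs in at most one row besides its sign constraint. So the matrix is totally unimodular, and linear programming finds the integer minimum.

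Singleton domains give $m^*(w)$. To enforce open B-consistency, fix a variable to one end of its domain, and delete that value if the minimum exceeds the upper bound of $Z$. Repeat until nothing changes; there are at most $nd$ deletions. Finally, remove the values of $Z$ below the minimum. ∎

## 7 Discussion

The closest earlier result concerns edit-based measures. Maher (2017, Section 8.2) exhibits one whose tightest contractible approximation is not a proper edit-based measure. That theorem excludes equality, but it does not bound the loss or address complexity. Theorems 4 and 7 are quantitative results of this kind for the decomposition-based class.

There is also a difference between the two classes. Our $m^*$ can be written with elementary constraints, if we go beyond weakening. Replace (2) by $N_I\ge\sum_tA_{tI}$, give infinite weight to this inequality and to (1) and (3), and keep both (4) and (5). The feasible values of $N_I$ are then the sums $c(I)$ with $c\ge a$, and Lemma 1 shows that the resulting measure is $m^*$. So it is the counting equation that should be relaxed, while the lower bounds stay. This also shows why Definition 2 fixes the auxiliary variables.

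Our results concern the measures of this decomposition. They do not apply to the variable-based and value-based soft GCC constraints of van Hoeve et al. (2006). Bessiere et al. (2009b) prove lower bounds of another type, on the size of decompositions that simulate propagators of closed hard constraints.

Equation (7) relates $m^*$ to soft constraints of equality. Hebrard et al. (2011) show that maximizing the number of equal pairs is NP-hard for arbitrary domains and polynomial for interval domains. In Theorem 9 there are no domains, only lower bounds on the differences of consecutive entries. Elbassioni et al. (2009) prove hardness for satisfying as many interval-sum constraints as possible, when the intervals and their bounds can be chosen freely. In Theorem 9 every interval is present once, and its required sum is its length.

The quantity $\tau$ is the distance of the profile from monotonicity, and Section 5 borrows from the study of that distance. Weighting pairs by inverse distance is familiar from the embedding of the Ulam metric by Charikar and Krauthgamer (2006). From Belovs (2018) we take the random digits, and the fact that a small set of leaves branches at few heights. A query lower bound does not directly give Theorem 7, because a term that rarely sees a rise may take a very large value when it does. The random set of heights in our proof controls such terms.

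## 8 Conclusions

Discarding lower bounds gives the tightest contractible approximation of the hard GCC. For the two soft versions studied here it can lose a factor of $d$, and for suitable bounds every contractible weakening loses at least $d/2$. For the counting measure with exact bounds, local approximations reach a loss of order $\log d$ and no better. Polynomial-time approximations reach every constant loss above 1, but not 1 unless P = NP. For the amount measure, the tightest approximation is tractable.

We have not determined whether Theorem 4 holds with cardinality bounds of polynomial magnitude, or whether Proposition 6 and Theorem 11 have analogues when $l\ne u$.
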